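# Exact Limits of Greedy Low Rank Tensor Learning via Water-Filling and Rotated Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm of Bahadori, Yu and Liu fits a three-way regression tensor by repeatedly adding a rank-one matrix in the best of its three unfoldings. Its guarantee is a $1/(k+1)$ rate in terms of the nuclear norm of the first unfolding. We determine how far this guarantee can be improved for the forward algorithm, which omits the optional projection step. In the first mode, we find the exact worst-case error for every list of singular values of the fitted responses. In particular, the optimal factor is $k^k/(k+1)^{k+1}$. In the other two modes, and in the mixture norm, the $1/k$ rate fails. With exact steps and an inactive rank constraint, the worst-case rate over all dimensions and designs is $\Theta(k^{-0.365\ldots})$. The lower bound uses noiseless instances of size polynomial in $k$ whose target has rank two in the mode concerned. Their design matrices are ill-conditioned rotations of a single matrix. With equal designs, the error on any such target at least halves in every step.

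## 1 Introduction

Multivariate spatio-temporal models often have a coefficient tensor with low rank along some mode, but that mode is rarely known in advance. Bahadori, Yu and Liu [2] reduced cokriging and forecasting to one tensor regression problem and proposed a greedy solver that chooses a mode at every iteration.

Their guarantee [2, Theorem 2] follows the analysis of greedy matrix learning [11] and involves only the first unfolding of the target. They also relate the algorithm to mixture regularization [13], which exploits low rank in any mode. One would therefore hope for the same rate in every mode. Later guarantees concern other methods, such as Frank–Wolfe for a scaled mixture norm [5], and pursuit of CP rank-one terms with dimension-dependent linear rates [14]. We know of no earlier lower bound for the algorithm of [2].

The closest lower bounds concern matching pursuit, of which the forward algorithm is a special case. For targets in the convex hull of a dictionary, DeVore and Temlyakov [4] bounded the squared error by $k^{-1/3}$. Sil'nichenko [12] improved the exponent to $\alpha=0.365\ldots$. Building on [9, 8], Klusowski and Siegel [7] ruled out every larger exponent. These constructions choose the whole dictionary. In tensor regression one can choose only the data, and the algorithm then searches all rank-one matrices in three unfoldings. The structure matters: as we show, it excludes slow convergence whenever the first unfolding has small nuclear norm.

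We settle the question in all three modes. In the first mode, the worst case of the forward algorithm is given exactly by a water-filling recursion. The bound of [2] improves by the factor $(1+1/k)^k$ and no more. In each of the other modes, we construct rank-two targets on which the forward algorithm with exact steps has error of order $k^{-\alpha}$ up to any prescribed horizon. The size and condition number of the instance grow with the horizon. This bound holds at $\alpha$ itself, whereas [7] gives up an arbitrarily small amount in the exponent even for unrestricted dictionaries. Finally, we show that the slowdown can occur in forecasting but not in the cokriging formulation of [2].

## 2 Tensor formulation and greedy steps

### 2.1 The regression problem

A tensor $\mathcal W\in\mathbb R^{P\times Q\times M}$ has slices $W_m\in\mathbb R^{P\times Q}$, one per variable, and unfoldings $\mathcal W_{(\nu)}$ for $\nu=1,2,3$. We write $\mathcal W_{(1)}=[W_1,\dots,W_M]$. Given designs $Y_m\in\mathbb R^{Q\times T}$ and responses $V_m\in\mathbb R^{P\times T}$, the loss is

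$$\mathcal L(\mathcal W)=\sum_{m=1}^M\|W_mY_m-V_m\|_F^2=\|\mathcal W_{(1)}\mathbf Y-\mathbf V\|_F^2,$$

where $\mathbf Y=\operatorname{diag}(Y_1,\dots,Y_M)$ and $\mathbf V=[V_1,\dots,V_M]$. Throughout, each $Y_mY_m^\top$ is positive definite. Projecting the rows of $V_m$ onto the row space of $Y_m$ changes $\mathcal L$ by a constant, so we assume this has been done.

Let $\mathcal W^*$ minimize $\mathcal L$ subject to $\sum_\nu\operatorname{rank}\mathcal W_{(\nu)}\le\rho$. An instance is *unconstrained* if $\rho$ is large enough that $\mathcal W^*$ minimizes $\mathcal L$ outright. It is *noiseless* if the original responses are $V_m=W_m^*Y_m$. The mixture norm [13] is

$$\|\mathcal W\|_{\rm mix}=\min\Big\{\sum_\nu\|\mathcal Z^\nu_{(\nu)}\|_*:\ \mathcal Z^1+\mathcal Z^2+\mathcal Z^3=\mathcal W\Big\}\le\min_\nu\|\mathcal W_{(\nu)}\|_*.$$

### 2.2 The two greedy algorithms

A *step* in mode 1, 2 or 3 adds a tensor with slices

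$$B_m=v\,b_m^\top,\qquad B_m=a_mv^\top,\qquad\text{or}\qquad B_m=v_mA,$$

respectively. We call the vector $v$ its *direction* and the decrease in loss its *gain*.

The algorithm FORWARD starts from $\mathcal W_0=0$ and always takes a step of largest gain. It is Algorithm 1 of [2] with stopping threshold zero and without the optional line 13. The algorithm ORTHO includes that line as printed. After each step, it minimizes $\mathcal L$ over the tensors whose mode-1 row and column spaces lie in those of the current iterate.

Write $\mathcal E_k=\mathcal L(\mathcal W_k)-\mathcal L(\mathcal W^*)$. The guarantee stated in [2] is

$$\mathcal E_k\le\frac{(\|\mathbf Y\|_2\,\|\mathcal W^*_{(1)}\|_*)^2}{k+1}.\tag{1}$$

## 3 Sharp rates for greedy low rank tensor learning

The analysis has three parts: (i) the exact worst case in mode 1, (ii) a lower bound in modes 2 and 3, and (iii) upper bounds in the mixture norm.

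**The Exact Worst Case in Mode 1** We first describe what a step does to the residual $R=\mathbf V-\mathcal W_{(1)}\mathbf Y$.

**Lemma 1.** *Take a step with any direction $v\ne0$, fitting its other factor by least squares. The new residual is*

- *$(I-\Pi)R$ in mode 1, where $\Pi$ projects onto $v$;*
- *$R(I-\Pi)$ in mode 2, where $\Pi$ is block diagonal and its $m$th block projects onto $Y_m^\top v$;*
- *$R(I-\Pi)$ in mode 3, where $\Pi$ is a projection of rank $Q$.*

*All these projections are orthogonal. Hence no singular value of $R$ increases, and the best mode-1 gain is $\sigma_1(R)^2$.*

The proof is in Appendix A. For $\lambda_1\ge\dots\ge\lambda_r>0$, define

$$\Psi(\tau)=\sum_{i=1}^r\min(\lambda_i,\tau),\qquad\tau_0=\lambda_1,\qquad\Psi(\tau_{k+1})=\Psi(\tau_k)-\tau_k.\tag{2}$$

On $[0,\lambda_1]$ the function $\Psi$ has slope at least one, so this determines $\tau_k\in[0,\lambda_1]$. The same function appears in reverse water-filling for Gaussian sources [3].

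**Theorem 2.** *(a) Let $\lambda_1,\dots,\lambda_r$ be the nonzero squared singular values of $F=\mathcal W^*_{(1)}\mathbf Y$, with $r\ge1$. Every run of FORWARD satisfies $\mathcal E_k\le\Psi(\tau_k)$.*

*(b) For every such list, every $k$ and every $\varepsilon>0$, there is a noiseless instance with that list and with all $Y_m=I$ on which every run of FORWARD or ORTHO satisfies $\mathcal E_k\ge\Psi(\tau_k)-\varepsilon$.*

**Corollary 3.** *In the notation of Theorem 2, FORWARD satisfies, for $k\ge1$,*

$$\mathcal E_k\le\Big(1-\frac1r\Big)^k\mathcal E_0\qquad\text{and}\qquad\mathcal E_k\le\frac{k^k}{(k+1)^{k+1}}\big(\|\mathbf Y\|_2\,\|\mathcal W^*_{(1)}\|_*\big)^2.$$

*The first factor is optimal for every $r$ and $k$, and the second for every $k$.*

The proofs are in Appendices B and C. Part (a) also allows heuristic directions in modes 2 and 3, as long as the other factor is fitted by least squares and the exact mode-1 step remains a candidate. Part (b) adapts the classical bad examples for greedy covering [6].

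The argument for (1) in [2] uses $\|(\mathcal W_k-\mathcal W^*)_{(1)}\|_*\le\|\mathcal W^*_{(1)}\|_*$ and appeals to strong convexity, which does not by itself give this inequality. Lemma 1 makes that step unnecessary.

**Rank-Two Targets in Modes 2 and 3** Let $z=2.152\ldots$ be the root in $(2.1,2.2)$ of

$$z^{-1/(z+1)}=1-z^{-2},\qquad\text{and put}\qquad c=\frac z{z+1},\quad\alpha=2c-1=0.365\ldots\tag{3}$$

Substituting $z=1+\gamma$ gives Sil'nichenko's equation as stated in [7].

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. For each $\nu\in\{2,3\}$ and $K\ge1$, there is a noiseless instance of size polynomial in $K$ such that:*

1. *$\operatorname{rank}\mathcal W^*_{(\nu)}=2$;*
2. *$Y_m=O_mY$, where $Y$ is square and invertible and each $O_m$ is orthogonal;*
3. *every run of FORWARD satisfies*

$$\mathcal E_k\ge c_0\,k^{-\alpha}\big(\|\mathbf Y\|_2\,\|\mathcal W^*_{(\nu)}\|_*\big)^2\qquad(1\le k\le K).\tag{4}$$

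The proof, in Appendix F, rests on two lemmas. The first supplies a slow run of matching pursuit. Following [9, 8, 7], the run uses a new vector at every step, with power-law coefficients. We specify its Gram matrix directly, which lets us reach the exact exponent and verify the additional inequality (iv).

**Lemma 5.** *There are an integer $N$, a constant $C_0$, and unit vectors $(d_i)_{i\ge N}$ in a real Hilbert space with the following properties. Put $\Gamma_{ij}=\langle d_i,d_j\rangle$, $q_i=i^{-c}$ and $f_n=\sum_{i\ge n}q_id_i$. For every $n\ge N$, writing $g_i=\langle f_n,d_i\rangle/q_n$:*

*(i) $\frac17I\preceq\Gamma\preceq5I$;*

*(ii) $g_n=1$, $|g_i|<1$ for $i\ne n$, and $\|f_n\|^2=\sum_{i\ge n}q_i^2\le1$;*

*(iii) $|\langle f_n,f_N\rangle|\le C_0q_n$;*

*(iv) $2-g_i^2-g_j^2+4g_ig_j\Gamma_{ij}\ge756\,\Gamma_{ij}^2$ for all $i\ne j$.*

The proof is in Appendix D. Using the $d_i$ as regression features is not enough, because a direction can combine features and fit the whole residual at once. The key idea is to give different variables different signs and rotations, so that every shared combination is worse on average than the best single feature.

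Let $f=f_N$ and $\mathcal I=\{N,\dots,N+K-1\}$. Adjoin a unit vector $d_0$ orthogonal to all the other $d_i$. For signs $\epsilon\in\{\pm1\}^{\mathcal I}$, an angle $\varphi$ and $v=(x,y)\in\mathbb R^2\times\mathbb R^{\mathcal I}$, set

$$X_{\epsilon,\varphi}v=tf+sd_0+h,\tag{5}$$

$$t=\eta(x_1\cos\varphi+x_2\sin\varphi),\qquad s=x_2\cos\varphi-x_1\sin\varphi,\qquad h=\sum_{i\in\mathcal I}\epsilon_iy_id_i.$$

For $\eta>0$ this map is injective by Lemma 5(i), since $f$ has nonzero coefficients outside $\mathcal I$.

**Lemma 6.** *There are absolute constants $\eta\in(0,1)$ and $L\ge4$ such that the following holds for every $K$. Let $\epsilon$ be 6-wise independent uniform signs. Independently, let $\varphi$ be uniform on $L$ equally spaced angles of the circle. For every $n\in\mathcal I$ and $v\ne0$,*

$$\mathbb E\,\frac{\langle f_n,X_{\epsilon,\varphi}v\rangle^2}{\|X_{\epsilon,\varphi}v\|^2}\le q_n^2,$$

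*with equality exactly when $v$ is a multiple of $(0,e_n)$.*

The proof is in Appendix E.

**The Mixture Norm and Orthogonal Projections** Known results on greedy approximation show that Theorem 4 is tight and that projection removes the slowdown.

**Proposition 7.** *For an unconstrained instance, let $\Lambda=\|\mathbf Y\|_2\|\mathcal W^*\|_{\rm mix}$. For $k\ge1$, FORWARD satisfies $\mathcal E_k\le C\Lambda^2k^{-\alpha}$ with an absolute constant $C$, and ORTHO satisfies $\mathcal E_k\le\Lambda^2/(k+1)$.*

Appendix G derives this from [12] and the argument of [4]. Together with Theorem 4, it shows that the worst-case rate of FORWARD on unconstrained instances is $\Theta(k^{-\alpha})$ in the mode-2, mode-3 and mixture norms.

## 4 Consequences for spatio-temporal analysis

### 4.1 Cokriging

The cokriging reduction of [2] uses the same design $Y$ for every variable. Write $Y=SU$, where $S$ is invertible and $U$ has orthonormal rows. The substitutions $W_m\mapsto W_mS$ and $V_m\mapsto V_mU^\top$ preserve the loss and all three ranks, and make the design the identity.

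The problem and FORWARD are then symmetric in the three modes, so their bounds in Theorem 2 and Corollary 3 hold in every mode. In particular, a target of rank two in any mode has $\mathcal E_k\le2^{-k}\mathcal E_0$.

### 4.2 Forecasting

In forecasting, each variable has its own design, and (4) occurs for a VAR(1) fit without a Laplacian term. Take an instance from Appendix F, and let $y_t$ and $v_t$ be the columns of $Y_m$ and $V_m$. Form a deterministic series in $\mathbb R^{Q+P}$ by concatenating the triples $(y_t,0),(0,v_t),0$ for all $t$, followed by the pairs $(0,e_p),0$ for all $p$.

Up to a constant, its VAR(1) loss is $\mathcal L$ of the lower-left coefficient blocks plus a positive definite quadratic form in the other blocks. Setting those other blocks to zero increases no unfolding rank. Hence FORWARD never uses them and makes the same steps as before.

The new design Gram matrices are $Y_mY_m^\top\oplus(V_mV_m^\top+I)$, with $\|V_m\|_2\le1$. The bound $\|\mathbf Y\|_2\le3$ used in Appendix F therefore persists, and so does (4). Table 1 collects the rates.

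Table 1: Worst-case value of $\mathcal E_k/(\|\mathbf Y\|_2\|\mathcal W^*_{(\nu)}\|_*)^2$ over unconstrained instances of all sizes.

| Algorithm and designs | $\nu=1$ | $\nu=2$ or $3$ |
|---|---|---|
| FORWARD, equal designs | $k^k/(k+1)^{k+1}$ | $k^k/(k+1)^{k+1}$ |
| FORWARD, arbitrary designs | $k^k/(k+1)^{k+1}$ | $\Theta(k^{-0.365\ldots})$ |
| ORTHO, arbitrary designs | $\Theta(1/k)$ | at most $1/(k+1)$ |

## 5 Conclusion

For forward greedy tensor learning, the guarantee (1) can be improved by a factor tending to $e$, and no further. It cannot be extended to the other modes, where rank-two targets already attain the worst rate of general matching pursuit. On unconstrained instances, the optional projection restores the $1/k$ rate in every mode.

The constant $c_0$ is very small, and the slow examples become ill-conditioned as $K$ grows. We have not determined the sharp rate under a fixed condition number. Nor have we analyzed the variant in the text of [2] that truncates the iterate before projecting.

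## A Proof of Lemma 1

*Proof.* In mode 1, the fitted values change by $vb^\top\mathbf Y$ with $b$ free. The rows of $R$ lie in the row space of $\mathbf Y$, so the optimal change is $\Pi R$. Its gain is $\|v^\top R\|^2/\|v\|^2$, with maximum $\sigma_1(R)^2$.

In mode 2, block $m$ changes by $a_m(Y_m^\top v)^\top$ with $a_m$ free. The optimal change projects each row of that block of $R$ onto $Y_m^\top v$.

In mode 3, the change is $A[v_1Y_1,\dots,v_MY_M]$ with $A$ free. The optimal change projects each row of $R$ onto the row space of the bracketed matrix, which has rank $Q$.

Multiplication by a contraction on either side increases no singular value. ∎

## B Proof of Theorem 2

*Proof of (a).* Put $E=\mathbf V-F$. Multiplying all slices of $\mathcal W^*$ on the left by one $P\times P$ matrix $G$ increases no unfolding rank. Thus $G=I$ minimizes $\|GF-\mathbf V\|_F^2$, which gives $EF^\top=0$. In particular, $\mathcal E_0=\|F\|_F^2=\Psi(\tau_0)$.

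Let $R_k$ be the residual after $k$ steps, and put $s_k=\sigma_1(R_k)^2$. Let $\Pi$ project onto the left singular vectors of $F$ with $\lambda_i>s_k$, and let $j$ be their number. Lemma 1 and the Eckart–Young theorem give

$$\|R_k\|_F^2\le js_k+\sum_{i>j}\sigma_i(\mathbf V)^2\le js_k+\|(I-\Pi)\mathbf V\|_F^2\le\Psi(s_k)+\|E\|_F^2.$$

The last inequality uses $EF^\top=0$. Hence $\mathcal E_k\le\Psi(s_k)$. Comparison with the best mode-1 step also gives $\mathcal E_{k+1}\le\mathcal E_k-s_k$.

Assume $\mathcal E_k\le\Psi(\tau_k)$. If $s_k\ge\tau_k$, then $\mathcal E_{k+1}\le\Psi(\tau_k)-\tau_k$. Otherwise,

$$\mathcal E_{k+1}\le\Psi(s_k)-s_k\le\Psi(\tau_k)-\tau_k,$$

because $\Psi(\tau)-\tau$ is nondecreasing on $[0,\lambda_1]$. Induction completes the proof. ∎

*Proof of (b).* The cases $k=0$ and $r=1$ are immediate. Otherwise fix $0<\delta<\lambda_2/\lambda_1$ and define

$$\tau'_0=\lambda_1,\qquad\Psi(\tau'_{j+1})=\Psi(\tau'_j)-(1+\delta)\tau'_j.$$

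Since $\Psi(\tau)\ge(1+\lambda_2/\lambda_1)\tau$ on $[0,\lambda_1]$, this sequence is positive and strictly decreasing.

Form an $r\times(k+r)$ array of weights. Its columns $j=0,\dots,k-1$ have entries

$$\omega_{ij}=\min(\lambda_i,\tau'_j)-\min(\lambda_i,\tau'_{j+1}).$$

The remaining $r$ columns form a diagonal matrix with entries $\min(\lambda_i,\tau'_k)$. Use one variable $m=(i,j)$ per cell, with $Y_m=I$ and $V_m=W^*_m=\sqrt{\omega_{ij}}\,e_ie_j^\top$.

Each unfolding has orthogonal rows. Their squared norms are the row sums of $\omega$ in mode 1, the column sums in mode 2, and the individual weights in mode 3. The same holds after columns of $\omega$ are deleted. Initially the row sums are the $\lambda_i$, as required.

Suppose columns $0,\dots,j-1$ have been deleted, with $j<k$. All row sums and weights are then at most $\tau'_j$. Column $j$ has sum $(1+\delta)\tau'_j$, strictly more than any later column. By Eckart–Young, the unique best step deletes column $j$. The iterate and residual occupy disjoint columns of the mode-1 unfolding, so the projection in ORTHO changes nothing.

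Thus $\mathcal E_k=\Psi(\tau'_k)$, which tends to $\Psi(\tau_k)$ as $\delta\to0$. ∎

## C Proof of Corollary 3

*Proof.* The first bound follows from (2) and $\Psi(\tau)\le r\tau$. The second is trivial for $r=1$, so assume $r\ge2$. Then every $\tau_j$ is positive. Put

$$\ell_{ij}=\min(\lambda_i,\tau_j),\qquad x_{ij}=\frac{\ell_{ij}-\ell_{i,j+1}}{\tau_j}\in[0,1),\qquad x_i=\sum_{j<k}x_{ij}.$$

By (2), $\sum_ix_i=k$. Also $\ell_{i,j+1}\le(1-x_{ij})\ell_{ij}$, so the AM–GM inequality gives $\ell_{ik}\le\lambda_i(1-x_i/k)^k$.

Let $\zeta=(1+1/k)^{k/2}<2$. We claim that

$$\sqrt{\lambda_i/\tau_k}\ \ge\ \frac\zeta2\Big(\frac{\ell_{ik}}{\tau_k}+\frac{k+1}k\,x_i\Big).$$

If $x_i=0$, then $\lambda_i=\ell_{ik}\le\tau_k$ and the claim follows from $\zeta<2$. If $x_i>0$, then $\ell_{ik}=\tau_k$, so the left side is at least $(1-x_i/k)^{-k/2}$. The right side is the tangent to this convex function at $x_i=k/(k+1)$, which proves the claim.

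Summing over $i$ gives

$$\frac{\|F\|_*}{\sqrt{\tau_k}}\ge\frac\zeta2\Big(\frac{\Psi(\tau_k)}{\tau_k}+k+1\Big)\ge\zeta\sqrt{\frac{(k+1)\Psi(\tau_k)}{\tau_k}}.$$

Square this and use $\|F\|_*\le\|\mathbf Y\|_2\|\mathcal W^*_{(1)}\|_*$.

For optimality, apply Theorem 2(b) with $\lambda_1=\dots=\lambda_r=1$, where $\Psi(\tau_k)=r(1-1/r)^k$. Take $r=k+1$ for the second bound. ∎

## D Proof of Lemma 5

*Proof.* Constants in $O(\cdot)$ below do not depend on $N$, which we take sufficiently large. Put $\beta=1-c$. From (3),

$$c/\beta=z,\qquad z^c=z-1/z,\qquad0.67<c<0.69.$$

Let $\kappa_j=1-q_{j+1}/q_j$. Bernoulli's inequality gives $c/(j+1)<\kappa_j<c/j$.

**The Gram matrix.** Define

$$J_i=\lfloor zi-\sqrt i\rfloor,\qquad\theta_i=\frac c{(i+1)\,q_{J_i+1}}\sum_{i<j\le J_i}q_j.$$

Let $\Gamma$ be symmetric with unit diagonal and, for $N\le i<j$,

$$\Gamma_{ij}=\begin{cases}c/(i+1),&j\le J_i,\\-\theta_i\kappa_j,&j>J_i.\end{cases}$$

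Put $u=J_i/i=z-i^{-1/2}+O(1/i)$. Comparing the sum with an integral gives $\theta_i=z(u-u^c)+O(1/i)$. At $u=z$, the function $z(u-u^c)$ has value $1$ and derivative $z-cz^c=1$. Hence

$$\theta_i=1-i^{-1/2}+O(1/i).\tag{6}$$

In particular, $0<\theta_i<1$, and $|\Gamma_{ij}|\le1/i$ for $i<j$.

**Property (i).** Consider the symmetric kernel on $(0,\infty)^2$ given for $x\le y$ by

$$H(x,y)=\begin{cases}c/x,&y\le zx,\\-c/y,&y>zx.\end{cases}$$

Put $t_0=\ln z<0.79$. The isometry $\phi\mapsto e^{t/2}\phi(e^t)$ turns the integral operator $H$ into convolution with

$$G(t)=2c\cosh(t/2)\,\mathbf 1_{|t|\le t_0}-ce^{-|t|/2}.$$

Direct integration gives its Fourier transform,

$$\widehat G(\xi)=c\,\frac{a_1\cos(\xi t_0)+a_2\,\xi\sin(\xi t_0)-1}{\xi^2+1/4},$$

where $a_1=\sqrt z-1/\sqrt z\in(0.75,0.81)$ and $a_2=2(\sqrt z+1/\sqrt z)<4.32$.

For $|\xi|\le\pi/t_0$, the sine term is nonnegative. The numerator is then at least $-0.25-0.26\xi^2$, so $\widehat G\ge-c$. For $|\xi|>\pi/t_0>3.97$,

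$$|\widehat G(\xi)|\le0.69\,(1.81+4.32|\xi|)/\xi^2<0.84.$$

Also $\widehat G\le\|G\|_1=4c(\sqrt z+1/\sqrt z-1)<3.3$. Therefore $0.16\,I\preceq I+H\preceq4.3\,I$.

Identify a sequence $(a_i)$ with the step function $\sum_ia_i\mathbf 1_{[i,i+1)}$. Then $\Gamma-I$ corresponds to a kernel that is constant on unit cells. On the cell $(i,j)$ with $i\le j$, it differs from $H$ by

- $O(1/i)$ if $j=i$ or $|j-zi|\le2\sqrt i$;
- $O(i^{-2})$ if $i<j<zi-2\sqrt i$;
- $O(i^{-1/2}/j)$ if $j>zi+2\sqrt i$, by (6).

The squared Hilbert–Schmidt norm of the difference on $[N,\infty)^2$ is thus $\sum_{i\ge N}O(i^{-3/2})=O(N^{-1/2})$. This proves (i) for large $N$. Hence $\Gamma$ is the Gram matrix of unit vectors $d_i$. The series $f_n$ converge because $c>1/2$.

**Properties (ii) and (iii).** Write $\gamma_j^n=\langle f_n,d_j\rangle=\sum_{i\ge n}q_i\Gamma_{ij}$. Since $\sum_{i\ge n}q_i\kappa_i=q_n$, the definition of $\theta_j$ says that

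$$\sum_{i>j}q_i\Gamma_{ij}=0.\tag{7}$$

So $f_{n+1}\perp d_n$. This gives $\gamma_n^n=q_n$ and $\|f_n\|^2=\sum_{i\ge n}q_i^2$, which is at most one for large $N$. We bound the other correlations in three ranges.

*Range $j<n$.* If $n>J_j$, then $\gamma_j^n=-\theta_jq_n$. Otherwise (7) gives $\gamma_j^n=-\frac c{j+1}\sum_{j<i<n}q_i$, whose absolute value is at most $\theta_jq_{J_j+1}$. In both cases,

$$|g_j|\le\theta_j.\tag{8}$$

*Range $n<j\le J_n$.* Here $\gamma_j^n=q_j+\sum_{n\le i<j}cq_i/(i+1)$. Each summand is smaller than $q_i-q_{i+1}$, by $O(i^{-c-2})$. Thus

$$0<\gamma_j^n<q_n,\qquad\gamma_j^n=q_n+O(n^{-c-1}).\tag{9}$$

*Range $j>J_n$.* Let $\ell$ be the least index with $J_\ell\ge j$. Then $n<\ell<j$ and $z\ell=j+O(\sqrt j)$. Since $\Gamma_{ij}<0$ for $i<\ell$, we have $\gamma_j^N\le\gamma_j^n\le\gamma_j^\ell<q_\ell\le q_{n+1}$.

By (6) and $c>1/2$, we have $\sum_{N\le i<\ell}\theta_iq_i=(\ell^\beta-N^\beta)/\beta+O(1)$. Applying (9) at $\ell$,

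$$\gamma_j^N=\gamma_j^\ell-\kappa_j\sum_{N\le i<\ell}\theta_iq_i=q_\ell\Big(1-\frac{z\ell}j\Big)+\frac{zN^\beta+O(1)}j=\frac{zN^\beta+O(1)}j.\tag{10}$$

The last step uses $q_\ell(1-z\ell/j)=O(j^{-c-1/2})$. For large $N$ the right side is positive, so

$$0<g_j<1-\kappa_n\qquad(j>J_n).\tag{11}$$

This completes (ii).

For all $j\ge N$ we have $0<\gamma_j^N\le3N^\beta/j$. This follows from $\gamma_j^N\le q_N$ when $j\le J_N$, and from (10) otherwise. Hence

$$0<\langle f_n,f_N\rangle=\sum_{j\ge n}q_j\gamma_j^N\le9N^\beta q_n,$$

which is (iii).

**Property (iv).** Let $i<j$.

If $i<n$, then (6) and (8) give $1-g_i^2\ge\frac12i^{-1/2}$. This exceeds $4/i+756/i^2$ for large $N$.

If $n\le i<j\le J_i$, then $g_i,g_j\in(0,1]$ and $0<\Gamma_{ij}\le1/N$. Since $2-g_i^2-g_j^2\ge1-g_ig_j$, the left side of (iv) is at least

$$(1-g_ig_j)+4\Gamma_{ij}\,g_ig_j\ge4\Gamma_{ij}\ge756\,\Gamma_{ij}^2.$$

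If $n\le i$ and $j>J_i$, then (11) gives $1-g_j^2\ge2c/n-O(n^{-2})$. Also $j>zn-\sqrt n\ge2.05n$, so $4|\Gamma_{ij}|\le1.96c/n$ and $\Gamma_{ij}^2=O(n^{-2})$. Again (iv) holds for large $N$. ∎

## E Proof of Lemma 6

*Proof.* Fix $n$. Put $b=\langle f_n,f\rangle/q_n$ and $S=\sum_i\epsilon_iy_ig_i$, so that $|b|\le C_0$ and $\mathbb ES^2\le\|y\|^2$. We must show that

$$\Phi(x,y)=\mathbb E\,\frac{(tb+S)^2}{\|tf+h\|^2+s^2}\le1,$$

with the stated equality case. All constants below are independent of $K$ and $n$. We use Bonami's lemma [10, Chapter 9]: a polynomial $U$ of degree at most $d$ in independent uniform signs satisfies $\mathbb EU^4\le9^d(\mathbb EU^2)^2$.

**Step 1: $x=0$.** Normalize $\|y\|=1$, and put $p_i=y_i^2$ and $\delta_i=1-g_i^2$. Let

$$Z=\|h\|^2-1=2\sum_{i<j}\epsilon_i\epsilon_jy_iy_j\Gamma_{ij}.$$

Since $1+Z\ge1/7$, we have $(1+Z)^{-1}=1-Z+Z^2/(1+Z)\le1-Z+7Z^2$. Therefore

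$$\Phi(0,y)\le\mathbb ES^2-\mathbb ES^2Z+7\,\mathbb ES^2Z^2.$$

The polynomials on the right have degree at most six, so we may evaluate their means with fully independent signs. Expansion gives

$$\mathbb ES^2=1-\sum_ip_i\delta_i,\qquad\mathbb ES^2Z=4\sum_{i<j}p_ip_jg_ig_j\Gamma_{ij}.$$

Cauchy–Schwarz and Bonami's lemma give

$$\mathbb ES^2Z^2\le27\,\mathbb EZ^2=108\sum_{i<j}p_ip_j\Gamma_{ij}^2.$$

Using $\sum_ip_i=1$, we obtain

$$1-\Phi(0,y)\ge\sum_ip_i^2\delta_i+\sum_{i<j}p_ip_j\big(\delta_i+\delta_j+4g_ig_j\Gamma_{ij}-756\,\Gamma_{ij}^2\big).$$

By Lemma 5(ii) and (iv), this is positive unless $y=\pm e_n$. In that case $\Phi=1$.

**Step 2: a bound without $d_0$.** We show that there is a constant $C_1$ with

$$\mathbb E_\epsilon\frac{(tb+S)^2}{\|tf+h\|^2}\le C_1\qquad\text{for all }(t,y)\ne0.\tag{12}$$

Set $\epsilon_iy_i=0$ outside $\mathcal I$. The denominator is at least $\frac17\sum_{i\ge N}(tq_i+\epsilon_iy_i)^2$. If $\|y\|\ge2|t|$, this is at least $\|y\|^2/28$, while the numerator has mean at most $(1+C_0^2)\|y\|^2$.

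Otherwise scale so that $t=1$ and $\|y\|<2$. The denominator is at least $\Xi/7$, where $\Xi$ is the sum of $q_i^2$ over the indices with $\epsilon_iy_i\ge0$.

For $j\ge0$, call the block $[2^jN,2^{j+1}N)$ *good* if at least a quarter of its indices satisfy $\epsilon_iy_i\ge0$. These events are pairwise independent and each has probability at least $1/2$. By Chebyshev's inequality, block $j$ fails to be good with probability at most $4/(2^jN)$. All blocks beyond $\mathcal I$ are good.

If block $j$ is the first good one, then $\Xi\ge(2^jN)^{-\alpha}/16$. For $j\ge1$ this has probability at most $8\cdot2^{-j}$. Since $2\alpha<1$,

$$\mathbb E\,\Xi^{-2}\le256N^{2\alpha}\Big(1+8\sum_{j\ge1}2^{(2\alpha-1)j}\Big)<\infty.$$

Also $\mathbb E(b+S)^4\le9(C_0^2+4)^2$. Cauchy–Schwarz proves (12).

Now fix an even $L\ge\max(4,4C_1)$. We take $\eta\le1/36$ small enough for the next two steps.

**Step 3: $0<\eta\|x\|^2\le\|y\|^2$.** Normalize $\|y\|=1$. Then $|t|\le\sqrt\eta\le1/6$. For fixed $\epsilon$ and $s$, consider

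$$\psi(u)=\frac{(ub+S)^2}{\|uf+h\|^2+s^2},\qquad|u|\le1/6.$$

Here $1/5\le\|uf+h\|\le3$. The denominator is thus at least $1/25$ and has bounded first and second derivatives. It follows that $|\psi''|\le C_2(1+S^2)$, with $C_2$ independent of $s$ and $\eta$.

Replacing $\varphi$ by $\varphi+\pi$ reverses $t$ and preserves $s^2$, so the linear Taylor term averages to zero. Moreover, $\|h\|^2\le5$ gives

$$\psi(0)\le\frac5{5+s^2}\cdot\frac{S^2}{\|h\|^2}.$$

Apply Step 1, and then use $\mathbb Es^2=\|x\|^2/2$ and $5+s^2\le6/\eta$:

$$\Phi\le\mathbb E_\varphi\frac5{5+s^2}+C_2\eta^2\|x\|^2\le1-\Big(\frac\eta{12}-C_2\eta^2\Big)\|x\|^2.$$

This is less than one for small $\eta$.

**Step 4: $\eta\|x\|^2>\|y\|^2$.** Normalize $\|x\|=1$. For an angle with $s^2\ge\sqrt\eta$, the mean over $\epsilon$ is at most $(\eta^2C_0^2+\eta)/\sqrt\eta$. This is at most $2\sqrt\eta$ for small $\eta$.

If $\eta^{1/4}\le\sin(\pi/L)$, at most two of the $L$ angles have $s^2<\sqrt\eta$. For these angles $t\ne0$, and (12) applies. Hence $\Phi\le2\sqrt\eta+2C_1/L\le1/3+1/2<1$. ∎

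## F Proof of Theorem 4

*Proof.* There is a multiset of $O(K^3)$ vectors in $\{\pm1\}^{\mathcal I}$ whose uniform distribution gives 6-wise independent uniform signs [1]. Let the variables $m$ enumerate all pairs of such a vector and one of the $L$ angles.

Put $Q_0=K+2$ and $D=4(N+K)$. Repeat the list if necessary so that $M\ge Q_0D$. We still have $M=O(K^3)$.

Identify the span of $f$, $d_0$ and $(d_i)_{i\in\mathcal I}$ isometrically with $\mathbb R^{Q_0}$. It contains $f_N,\dots,f_{N+K}$. The maps (5) become invertible matrices $X_m$ with $\|X_m\|_2\le3$. They differ only by orthogonal transformations of their inputs, so the designs below satisfy assertion 2 and $\|\mathbf Y\|_2\le3$.

The vectors $w_m=\eta^{-1}(\cos\varphi_m,\sin\varphi_m,0,\dots,0)$ span a plane and satisfy $X_mw_m=f$. An integral comparison gives

$$\|f_n\|^2\le(1+n/\alpha)\,q_n^2<Dq_n^2\qquad(n\in\mathcal I).\tag{13}$$

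**Mode 2.** Take $P=M$ and

$$Y_m=X_m^\top,\qquad W_m^*=e_mw_m^\top,\qquad V_m=e_mf^\top.$$

The mode-2 rank is two. We show by induction that the residual blocks after $k$ steps are $e_mf_n^\top$, where $n=N+k$. Suppose this holds for some $k<K$.

The rows of the residual are orthogonal, so $\sigma_1(R)^2=\|f_n\|^2$. By Lemma 1 and (13), steps in modes 1 and 3 gain at most $Q_0\|f_n\|^2<Mq_n^2$. The best mode-2 step with direction $v$ gains

$$\sum_m\frac{\langle f_n,X_mv\rangle^2}{\|X_mv\|^2}.$$

By Lemma 6, the maximum is $Mq_n^2$, attained only by multiples of $v=(0,e_n)$. For this direction $X_mv=\pm d_n$. The step therefore replaces $f_n$ by $f_n-q_nd_n=f_{n+1}$ in every block.

**Mode 3.** Take $P=D$ and

$$Y_m=I_P\otimes X_m^\top,\qquad W_m^*=I_P\otimes w_m^\top,\qquad V_m=I_P\otimes f^\top.$$

The mode-3 rank is two. Suppose the residual blocks are $R_m=I_P\otimes f_n^\top$ with $n\in\mathcal I$. By Lemma 1 and (13), steps in modes 1 and 2 gain at most $M\|f_n\|^2<PMq_n^2$.

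For a mode-3 step, divide $A\ne0$ into blocks $a_{pp'}^\top$ of size $1\times Q_0$, and put $a=\sum_pa_{pp}$. Then

$$\langle R_m,AY_m\rangle=\langle f_n,X_ma\rangle,\qquad\|AY_m\|_F^2=\sum_{p,p'}\|X_ma_{pp'}\|^2\ge\frac{\|X_ma\|^2}P.$$

Equality holds exactly when $A=I_P\otimes a^\top/P$. With optimal scalars $v_m$, the gain is $\sum_m\langle R_m,AY_m\rangle^2/\|AY_m\|_F^2$, which is zero if $a=0$.

By Lemma 6, the maximum gain is $PMq_n^2$, attained only by multiples of $A=I_P\otimes(0,e_n)^\top$. Again the step replaces $f_n$ by $f_{n+1}$.

**The error.** In both instances, for $1\le k\le K$,

$$\mathcal E_k=\eta^2\|\mathcal W^*\|_F^2\,\|f_{N+k}\|^2\ge\eta^2\|\mathcal W^*\|_F^2\,\frac{(N+k)^{-\alpha}}\alpha.$$

Rank two gives $\|\mathcal W^*_{(\nu)}\|_*^2\le2\|\mathcal W^*\|_F^2$. Since $\|\mathbf Y\|_2\le3$ and $N+k\le(N+1)k$, inequality (4) follows with $c_0=\eta^2(N+1)^{-\alpha}/(18\alpha)$. ∎

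## G Proof of Proposition 7

*Proof.* Let $\mathcal D$ consist of the matrices $\mathcal B_{(1)}\mathbf Y/\|\mathcal B_{(1)}\mathbf Y\|_F$, where $\mathcal B$ has rank one in some mode. FORWARD is matching pursuit over $\mathcal D$: it subtracts $\langle R,d\rangle d$ from the residual, for an element $d\in\mathcal D$ maximizing $\langle R,d\rangle$.

The instance is unconstrained, so $\mathbf V=\mathcal W^*_{(1)}\mathbf Y$. Taking singular value decompositions of the three terms in an optimal mixture decomposition shows that $\mathbf V\in\Lambda\operatorname{conv}(\mathcal D)$.

Sil'nichenko's theorem [12], as stated in [7], applies to any symmetric set of unit vectors in a Hilbert space and any target in $\Lambda$ times its closed convex hull. It bounds the residual norm after $k$ steps of matching pursuit by $C'\Lambda k^{-\alpha/2}$, with $C'$ absolute. Squaring gives the first claim.

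For ORTHO we follow [4]. Each iterate minimizes $\mathcal L$ over a linear space, so $R_k$ is orthogonal to the fitted values. Hence

$$\mathcal E_k=\langle R_k,\mathbf V\rangle\le\Lambda\max_{d\in\mathcal D}\langle R_k,d\rangle.$$

The next step gains at least $\mathcal E_k^2/\Lambda^2$, and projection does not increase the loss. While the errors are positive, this gives $1/\mathcal E_{k+1}\ge1/\mathcal E_k+1/\Lambda^2$. Since $\mathcal E_0\le\Lambda^2$, the second claim follows. ∎
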